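# Near-Optimal Instance-Dependent Regret for the Cooperative Multi-Player Bandit with an Unknown Collision Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative bandits with $K$ arms and $M$ players in which collisions are not announced and their mean reward is unknown. Pacchiano, Bartlett and Jordan obtained regret $\widetilde{\mathcal O}(M(K-M)K^2\log T/\Delta)$, plus an additive polynomial term, where $\Delta$ is the gap below the $M$-th best arm. We reduce this to $\widetilde{\mathcal O}(K\log T/\Delta)$ with no additive term. Our algorithm uses collisions to simulate a parallel computer, and pays the centralized regret plus a coordination cost nearly linear in $K$. We also prove a lower bound of order $\min\{K,(K-M)^2\}/\Delta$. The linear dependence on $K$ is therefore optimal, up to logarithms, whenever $M\le K-\sqrt K$. The lower bound also shows that an unknown collision reward can make decentralized play polynomially worse than centralized play.

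**Keywords:** multi-player bandits, collisions, instance-dependent regret, lower bounds

## 1. Introduction

We consider $M$ cooperating players who share $K>M$ arms. The arm means $\mu_1,\dots,\mu_K$ are unknown, and $\sigma$ is a permutation with $\mu_{\sigma_1}\ge\dots\ge\mu_{\sigma_K}$. In each round $t\le T$, every player pulls an arm and sees only her own reward. A player who is alone on arm $a$ receives a sample with mean $\mu_a$. Players who share an arm receive samples from a collision distribution with unknown mean $\mu_{\rm col}$.

**Assumption 1.** All rewards lie in $[0,1]$, and $\mu_{\rm col}\le\mu_{\sigma_K}$. Given the actions of a round, its rewards are independent of each other and of the past.

Let $\bar r_t^p$ be the mean of the distribution from which player $p$ is paid in round $t$. The pseudo-regret, collisions included, is
$$\mathcal R_T=T\sum_{i=1}^M\mu_{\sigma_i}-\sum_{t=1}^T\sum_{p=1}^M\bar r_t^p .$$
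Write $\Delta_i=\mu_{\sigma_M}-\mu_{\sigma_i}$ for $i>M$, and $\Delta=\Delta_{M+1}$. The main theorem of Pacchiano et al. (2023) gives, with high probability,
$$\mathcal R_T\le\widetilde{\mathcal O}\left(\frac{M(K-M)K^2\log T}{\Delta}+\mathrm{poly}(K,M)\log T\right),\tag{1}$$
where $\widetilde{\mathcal O}$ hides factors logarithmic in $K$ and $M$ only.

To state our improvement, put $\gamma_i=\mu_{\sigma_i}-\mu_{\rm col}$ and
$$S_1=\sum_{i=1}^M\gamma_i,\qquad S_2=\sum_{i=1}^M\gamma_i^2,\qquad \Gamma=\frac{S_2}{S_1},\qquad\lambda=\log_2(2K).$$
We assume $S_1>0$, since otherwise the regret is zero.

**Theorem 1 (upper bound).** There is a universal constant $C$ with the following property. For all $M<K$, $T\ge1$ and $\delta\in(0,1/2]$, there is a strategy that on every instance satisfies, with probability at least $1-\delta$,
$$\mathcal R_T\le C\min\left\{\sum_{i>M}\frac{L}{\Delta_i}+\frac{\lambda^7KL}{\Gamma},\ \ \sqrt{\lambda^7MKTL}\right\},\qquad L=\log\frac{KT}{\delta}.$$

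The quantity $\Gamma$ is a weighted average of $\gamma_1,\dots,\gamma_M$, so $\Gamma\ge\gamma_M\ge\Delta_i$ for every $i>M$. For $T\ge2$ and $\delta=1/(81T)$, a failure probability no larger than that of (1), we obtain
$$\mathcal R_T\le\widetilde{\mathcal O}\left(\frac{K}{K-M}\sum_{i>M}\frac{\log T}{\Delta_i}\right)\le\widetilde{\mathcal O}\left(\frac{K\log T}{\Delta}\right).$$
This saves a factor $M(K-M)K$ over (1) and removes the additive term. When $M\le K/2$, it is the centralized rate $\sum_{i>M}\log T/\Delta_i$ up to logarithms of $K$, at every horizon.

When $M$ is close to $K$, a centralized learner pays only $\widetilde{\mathcal O}((K-M)\log T/\Delta)$. Our second result shows that decentralized players cannot always match this.

**Theorem 2 (lower bound).** There is a universal constant $c>0$ with the following property. For all $M<K$, $T\ge2^{20}K^4$ and every strategy, some Bernoulli instance with $0<\Delta\le256K^2/\sqrt T$ has
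$$\mathbb E\,\mathcal R_T\ge\frac{c\min\{K,(K-M)^2\}}{\Delta}.$$

Together the two theorems locate the best leading coefficient in a bound of the form (1).

**Corollary 3.** Fix $\alpha\ge0$. Let $F^*$ be the infimum of the numbers $F$ such that, for each $T\ge2$, some strategy has $\mathbb E\,\mathcal R_T\le(F/\Delta+K^\alpha)\log T$ on all instances. There is $c_\alpha>0$, depending only on $\alpha$, such that
$$\frac{c_\alpha\min\{K,(K-M)^2\}}{\lambda}\le F^*\le C\lambda^8K .$$
In particular, $F^*=\widetilde\Theta(K)$ whenever $M\le K-\sqrt K$.

## 2. Previous Work

The centralized problem goes back to Anantharam et al. (1987). When collisions are announced, players can use them to exchange bits and recover centralized rates (Boursier and Perchet, 2019; Wang et al., 2020). Boursier and Perchet (2024) survey the area.

Most work on unannounced collisions assumes that they pay zero (Boursier and Perchet, 2019; Shi et al., 2020; Lugosi and Mehrabian, 2022). For Bernoulli arms in that model, Huang et al. (2022) obtain
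$$\mathcal O\Big(\sum_{i>M}\frac{\log T}{\Delta_i}+K^2M\log T+KM^2\log^2(1/\Delta)\log T\Big),$$
without player indices or knowledge of $M$. Their method relies on a positive reward certifying that no collision occurred. Their bound has the form of Corollary 3 with $F=\mathcal O(K-M)$. When the collision reward is unknown and $K-M\approx\sqrt K$, Corollary 3 shows that the coefficient must be larger by a factor of order $\sqrt K/\log K$.

Shi and Shen (2021) allow noisy collision rewards, but require known bounds that strictly separate the collision means from all arm means. Their coordination cost scales as $M^2K$ and depends on the worst arm. Pacchiano et al. (2023) need no such information. To our knowledge, (1) is the best previous logarithmic bound in their model.

Gap-free bounds are known in related settings. With shared randomness, Bubeck et al. (2021) achieve $\mathrm{poly}(K)\sqrt{T\log T}$ regret without collisions. For adversarial rewards and zero collision reward, Gan (2026) achieves $\mathcal O(M^{3/2}\sqrt{KT}\log^2(KMT))$. The second bound of Theorem 1 is within logarithms of $\sqrt{MKT}$, the centralized minimax rate when $K/M$ exceeds a constant (Lattimore et al., 2018).

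We use several existing ideas.

- The exploration rule is a form of successive accepts and rejects (Bubeck et al., 2013), run on quantized estimates as in Boursier and Perchet (2019).
- Signalling on a good arm that the listener finds by scanning comes from Pacchiano et al. (2023). Huang et al. (2022) also communicate through a good arm.
- Replacing shared randomness by a transmitted index into a fixed table is Newman's (1991) method. It was used in multi-player bandits by Bubeck et al. (2020) and Gan (2026).
- Gan (2026) also exploits the fact that slow communication is cheap when little reward is available.
- Liu and Sellke (2022) play different gap scales against each other in a lower bound for undetectable collisions, using a topological argument. Our lower bound permits communication, and adapts the random-order entropy argument of Radhakrishnan (1997).

## 3. Assumptions and Notation

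**Assumption 2 (shared knowledge).** The players know $K$, $M$, $T$, the arm labels, the round number and their own distinct indices in $[M]$. They may use independent private coins. They have no shared randomness.

Our algorithm uses private coins, whereas that of Pacchiano et al. is deterministic. The lower bound allows private coins.

**Margins.** The *margin* of arm $a$ is $\gamma(a)=\mu_a-\mu_{\rm col}\ge0$. Every player earns mean reward at least $\mu_{\rm col}$, so
$$\text{the regret of any round lies in }[0,S_1].\tag{2}$$

**Conventions.** We write $b=\lceil K/M\rceil$ and $\mathrm{Opt}=\{\sigma_1,\dots,\sigma_M\}$. Constants hidden by $\mathcal O(\cdot)$ are universal. Sections 4.1–4.3 assume $M\ge2$, since a single player needs no communication.

## 4. Algorithm Overview and Analysis

The algorithm first calibrates a communication protocol and then runs exploration phases of increasing accuracy. In a phase, each undecided arm is sampled by exactly one player. The players then jointly sort the estimates, accept or reject arms, and redistribute the remaining work. No player needs to learn the whole list.

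Suppose that $j$ arms have margin about $\theta$. Used in parallel, they can carry $K$ short messages in about $K/(j\theta^2)$ rounds. For the best choice of $j$, the product $j\theta^2$ is at least $S_2/\lambda$. By (2), such an exchange costs about $KS_1/S_2=K/\Gamma$, up to logarithms.

There are three difficulties.

1. The players do not know which arms can carry messages, and no player has time to examine them all (Sections 4.1 and 4.2).
2. They must agree on $j$ and $\theta$ before they have a working channel (Section 4.3).
3. Exploration must be balanced while each player exchanges only $\widetilde{\mathcal O}(K/M)$ bits of data per phase (Section 4.4).

### 4.1 The Communication Protocol

A *word* is a string of $w=\Theta(\lambda)$ bits, enough to hold a constant number of integers of size $\mathcal O(K)$.

**Slots.** A *slot at level* $\theta\in(0,2]$ consists of $4w+1$ intervals of $n=\lceil C_0\lambda/\theta^2\rceil$ rounds. Before the slot, each player either chooses to idle or chooses one operation on one arm: probe it, listen on it, or send a word on it.

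In the opening interval everybody plays arm 1, and so samples the collision distribution. The remaining intervals form two halves, each made of $w$ pairs.

- Operations on arms $a\ne1$ take place in the first half, where arm 1 is the *parking arm*.
- Operations on arm 1 take place in the second half, where arm 2 is the parking arm.

A player who is not operating plays the parking arm. In their half, the operations on arm $a$ work as follows.

- **Probe.** Play $a$ throughout. The probe *passes* if the average reward in the first interval on $a$ exceeds that of the opening interval by at least $3\theta/2$.
- **Send $x$.** In the $i$-th pair, play $a$ in the first interval if $x_i=0$, and in the second if $x_i=1$. Park in the other interval.
- **Listen.** Play $a$ throughout. If the two averages differ by at least $\theta/2$ in every pair, *hear* the word indicated by the lower averages. Otherwise hear nothing.

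A slot is *accurate* if every interval average of every player differs from its mean by less than $\theta/4$.

**Lemma 4 (slots).** In an accurate slot:

(a) A probe of $a$ passes only if $\gamma(a)\ge\theta$. It does pass if $\gamma(a)\ge2\theta$ and nobody else operates on $a$.

(b) A listener hears nothing if nobody sends on her arm.

(c) A listener on $a$ hears $x$ if $\gamma(a)\ge\theta$ and the other players operating on $a$ are one or more senders of $x$.

By Hoeffding's inequality, a slot is inaccurate with conditional probability at most $2M(4w+1)e^{-n\theta^2/8}$. We will group slots into *trials* of $\mathcal O(\lambda^3K)$ slots, where the hidden constant does not depend on $C_0$. Fix $C_0$ so that a slot is inaccurate with probability at most $1/(100K)$, and a trial contains an inaccurate slot with probability at most $0.01$.

For the analysis, the *ideal execution* replaces the averages in any inaccurate slot by their means. Lemma 4 holds in all of its slots. It agrees with the real execution of a trial with probability at least $0.99$.

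**Plans.** For $1\le j\le M$, call $(j,\theta)$ *valid* if the set $G=\{a:\gamma(a)\ge2\theta\}$ has at least $j/4$ elements. Put
$$h=\left\lceil\frac{8M}{j}\log(200M)\right\rceil,\qquad\text{so that}\qquad hb=\mathcal O(\lambda K/j).$$
A *plan* is a list of $h$ partitions $(B_{v,1},\dots,B_{v,M})$ of $[K]$, indexed by $v\in[h]$, into cells of size $\lfloor K/M\rfloor$ or $b$. It *covers* a set if, for every player $p$, some cell $B_{v,p}$ meets that set.

**Lemma 5 (table).** For each $j$ there is a table of $20000K$ plans such that every set of at least $j/4$ arms is covered by at least 99% of the plans.

These tables are a fixed part of the strategy and do not depend on the instance.

**Gossip.** Player 1 draws a uniform index into the table and is initially the only *informed* player. The index spreads in stages, as in rumor spreading (Frieze and Grimmett, 1985). A stage has two parts.

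1. For each $v\in[h]$, every informed player $p$ uses $b$ slots to probe the arms of $B_{v,p}$. The other players idle.
2. For $hb$ slots, every informed player sends the index on the first arm that passed her probes, or idles if none passed. In each of these slots, every uninformed player listens on a fresh uniformly random arm.

A player who hears a word becomes informed at the end of the stage.

**Lemma 6 (gossip).** A fixed number $\mathcal O(\lambda)$ of stages suffices for the following to hold in the ideal execution. If $(j,\theta)$ is valid, then with probability at least $0.98$ all players learn the same plan and it covers $G$. For any $(j,\theta)$, if player 1 idles throughout, nobody else becomes informed.

### 4.2 Communication Analysis

A common plan lets many pairs communicate at once. In a *step*, disjoint ordered pairs $(p,p')$ are specified in advance, and each sender $p$ transmits $b$ words to her receiver $p'$. For each $v\in[h]$, they use three groups of $b$ slots.

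1. Player $p$ probes the arms of $B_{v,p}$. Let $a$ be the first that passes. If none passes, she idles in the next two groups.
2. Player $p$ repeatedly sends a fixed word on $a$, while $p'$ listens on the arms of $B_{v,p}$ in turn.
3. Player $p$ sends her $b$ words on $a$, while $p'$ listens on the arm where she heard the fixed word, if there is one.

A *program* is a deterministic distributed computation with $\mathcal O(\lambda^2)$ steps, whose pairs are fixed in advance. To *call* a program, the players perform $\lceil3L\rceil$ independent trials. Each trial gossips a fresh plan and then runs the program on the same inputs, with uninformed players idling. Each player keeps her most frequent output.

**Lemma 7 (reliable computation).** Suppose all players use the same valid pair $(j,\theta)$, and let $q=j\theta^2$. A call lasts a fixed number $\tau=\mathcal O(\lambda^5KL/q)$ of rounds. With probability at least $1-e^{-L}$ it *succeeds*, meaning that every player obtains her correct output.

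### 4.3 Agreeing on the Parameters

Calibration runs through epochs $q=M,M/2,M/4,\dots$. In epoch $q$, the players go through the powers of two $j\in\{1,2,4,\dots\}$ with $q\le j\le M$. For each, they set $\theta=\sqrt{q/j}$ and do the following.

- **Test.** Player 1 probes $N=\lceil C_1LK/j\rceil$ independent uniform arms at level $2\theta$, while the others idle. She approves $(j,\theta)$ if at least $Nj/(2K)$ probes pass.
- **Announcement.** The players perform $\lceil3L\rceil$ gossip trials with parameters $(j,\theta)$. Player 1 takes part if she approved and idles otherwise. She adopts the pair if she approved it. Any other player adopts it if she became informed in more than half of the trials.

Calibration ends upon adoption. A test *fails* if it approves an invalid pair, or if it does not approve although $\gamma_j\ge4\theta$. An announcement *fails* if the players' decisions differ.

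**Lemma 8 (calibration).** For a large enough constant $C_1$, each test or announcement fails with conditional probability at most $e^{-L}$, given no earlier failure. In the absence of failures:

(a) All players adopt the same valid pair in the same round.

(b) Every epoch entered satisfies $32q>\max\{S_2/\lambda,\gamma_1^2\}$.

(c) The epochs up to and including $q$ last $\mathcal O(\lambda^5KL/q)$ rounds in total.

From now on, $q$ denotes the adopted value.

### 4.4 The Exploring Players

Put $\varepsilon_0=\min\{1,\sqrt q\}$, or $\varepsilon_0=1$ if $M=1$. By Lemma 8(b) and $\gamma_1\le1$,
$$\gamma_1\le6\varepsilon_0.\tag{3}$$
Phase $\ell=0,1,\dots$ has accuracy $\varepsilon_\ell=2^{-\ell}\varepsilon_0$ and sample size $n_\ell=\lceil4L/\varepsilon_\ell^2\rceil$.

At the start of a phase there is a list consisting of the *accepted* arms $\mathcal A$ followed by the *undecided* arms $\mathcal U$. All other arms have been rejected. Initially $\mathcal A=\emptyset$ and the list is $1,\dots,K$. Every player knows the numbers
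$$m=M-|\mathcal A|,\qquad k=|\mathcal U|,\qquad d=k-m,$$
but she needs to know only a few entries of the list. If $m=0$ or $d=0$, player $p$ plays the $p$-th entry forever. Otherwise the phase proceeds as follows.

**Teams.** Split the players into $m$ teams, as evenly as possible. A team with $g$ members receives $g-1$ accepted arms, so that all of $\mathcal A$ is distributed. Split the undecided arms as evenly as possible among the teams, and then among the members of each team. All these assignments follow a fixed rule based on player indices and list positions.

Every team receives at least one undecided arm. The number received by one player is at most
$$\left\lceil\frac{\lceil k/m\rceil}{\lfloor M/m\rfloor}\right\rceil\le\left\lceil\frac{4k}{M}\right\rceil\le4b .$$

**Exploration.** The members of a team take turns. Each samples her undecided arms one after another, $n_\ell$ times each. During the turn of member $u$, a member $v<u$ plays the team's $v$-th accepted arm, and a member $v>u$ plays its $(v-1)$-th accepted arm. A team that finishes early stays in its last configuration.

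Exploration lasts $\lceil k/m\rceil n_\ell$ rounds. There are no collisions, and every accepted arm is played in every round. Each player needs the names of at most two accepted arms.

**Update.** The player who sampled $a$ computes the average $\widehat\mu_a$ of her $n_\ell$ samples and rounds $\widehat\mu_a/\varepsilon_\ell$ to a nearest integer $z_a$. The estimate *succeeds* if $|\widehat\mu_a-\mu_a|\le\varepsilon_\ell/2$. By Hoeffding's inequality, it fails with probability at most $2e^{-2L}\le e^{-L}$.

Let $z_{(1)}\ge\dots\ge z_{(k)}$ be the sorted values. For $a\in\mathcal U$, the rule is
$$\text{accept }a\text{ if }z_a\ge z_{(m+1)}+3,\qquad\text{reject }a\text{ if }z_a\le z_{(m)}-3.\tag{4}$$

**Lemma 9 (invariant).** Suppose all earlier estimates succeeded and (4) was applied correctly. At the start of phase $\ell$ we have $\mathcal A\subseteq\mathrm{Opt}\subseteq\mathcal A\cup\mathcal U$, and the means of any two undecided arms differ by at most $12\varepsilon_\ell$.

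In particular, when $m=0$ or $d=0$, the first $M$ entries of the list form $\mathrm{Opt}$, and no further regret is incurred.

**Lemma 10 (distributed update).** There is a program that does the following whenever the invariant holds and the estimates of the phase succeed. It applies (4), tells every player the new $m$ and $k$, and gives her the list entries she needs next.

Each phase ends with one call to this program. If $M=1$, the player performs the update herself.

### 4.5 Bounding the Regret

**Proof of Theorem 1.** At most $KT$ tests, announcements, estimates and calls begin by round $T$. Each fails with conditional probability at most $e^{-L}$ if nothing has failed before it begins. With probability at least $1-\delta$ none of them fails, and we work on this event.

*Communication.* This part is needed only for $M\ge2$. By (2), a call costs at most $S_1\tau$. From (3) we have $S_1\le6K\varepsilon_0$, and by definition $\varepsilon_0^2\le q$. Lemma 7 therefore gives
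$$S_1\tau=\mathcal O(\lambda^5K^2L/\varepsilon_0).$$
Hence there is $\ell_0=\mathcal O(\lambda)$ such that
$$S_1\tau\le L/\varepsilon_\ell\le\varepsilon_\ell n_\ell\qquad\text{for all }\ell\ge\ell_0.\tag{5}$$

By Lemmas 7 and 8, calibration and the calls of the phases $\ell<\ell_0$ take at most
$$T_0=\mathcal O(\lambda^7KL/S_2)$$
rounds. This also holds if the horizon ends during calibration. Their regret is at most $S_1\min\{T,T_0\}$. Since $S_1^2\le MS_2$, it is bounded by both
$$S_1T_0=\mathcal O\left(\frac{\lambda^7KL}{\Gamma}\right)\qquad\text{and}\qquad S_1\sqrt{TT_0}=\mathcal O\left(\sqrt{\lambda^7MKTL}\right).\tag{6}$$

The call of a phase $\ell\ge\ell_0$ follows at least $n_\ell$ exploration rounds of that phase. By (5), we can pay for it by charging an extra $\varepsilon_\ell$ to each of those rounds.

*Exploration.* By Lemma 9, exactly $d$ undecided arms lie outside $\mathrm{Opt}$. At most $\min\{m,d\}$ of them are played in a round. Each replaces an undecided arm of $\mathrm{Opt}$, at a loss of at most $12\varepsilon_\ell$. Including the extra charge, an exploration round thus costs at most $13\varepsilon_\ell\min\{m,d\}$. Moreover,
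$$\min\{m,d\}\lceil k/m\rceil\le\min\{m,d\}(2+d/m)\le3d,\qquad n_\ell\le5L/\varepsilon_\ell^2 .$$
So phase $\ell$ costs at most $195\,dL/\varepsilon_\ell$.

Suppose that $\sigma_i$, with $i>M$, is explored in phase $\ell$. Since $m\ge1$, some arm of $\mathrm{Opt}$ is also undecided, and hence $\Delta_i\le12\varepsilon_\ell$. The total cost is therefore at most
$$\sum_{i>M}\ \sum_{\ell:\,\varepsilon_\ell\ge\Delta_i/12}\frac{195L}{\varepsilon_\ell}=\mathcal O\left(\sum_{i>M}\frac{L}{\Delta_i}\right).$$

Alternatively, fix $x>0$. The phases with $\varepsilon_\ell\ge x$ cost at most $390KL/x$ in total, and the others cost at most $13MxT$. Taking $x=\sqrt{KL/(MT)}$ gives $\mathcal O(\sqrt{MKTL})$. Adding (6) proves both bounds. ∎

## 5. The Lower Bound

Write $D=K-M$. The proof studies how a player behaves when all her rewards look like fair coin flips.

Because she does not know the collision reward, the arms she uses might be the worst ones. She must therefore visit more than $D$ arms. On the other hand, a strategy with small regret gives most players no evidence against fair coins. We show that these players must follow nearly deterministic schedules that avoid the bad arms. But a fixed set of more than $D$ arms meets a random set of $D$ bad arms with probability at least a constant times $\min\{1,D^2/K\}$.

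### 5.1 The Instances

Fix a strategy and $T\ge2^{20}K^4$. Set
$$\epsilon=\frac{256K^2}{\sqrt T}\le\frac14,\qquad\eta=4\sqrt{\frac KT}\le\epsilon .$$
Let $F$ be the supremum of $\Delta\cdot\mathbb E\,\mathcal R_T$ over Bernoulli instances with $0<\Delta\le\epsilon$. It suffices to prove $F=\Omega(\min\{K,D^2\})$, so we may assume $F\le K$.

For each $B\subset[K]$ with $|B|=D$, define two Bernoulli instances with the following means.

| Law | Arms in $B$, and collisions | Other arms | Gap |
|---|---|---|---|
| $\mathbb P_B^-$ | $1/2-\epsilon$ | $1/2$ | $\epsilon$ |
| $\mathbb P_B^+$ | $1/2$ | $1/2+\eta$ | $\eta$ |

In both, the regret equals the gap times the number of pulls that collide or lie in $B$.

Let $\mathbb Q$ be the law under which all rewards are independent fair coins, whatever the actions. Let $\omega_p\in[K]^T$ be the action sequence of player $p$, and let $\mathbb Q_p$ be its law under $\mathbb Q$. There is no shared randomness, so $\omega_1,\dots,\omega_M$ are independent under $\mathbb Q$.

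**Lemma 11 (players must spread out).** Let $N_0=\lfloor T/(2^{11}K)\rfloor$. For all $p$ and $B$,
$$\mathbb Q(\omega_p\text{ has fewer than }N_0\text{ entries outside }B)\le1/4 .$$

Put $\rho=2K/\epsilon^2$ and $R=K\rho=T/(2^{15}K^2)$. Write $\mathrm{dist}$ for Hamming distance on $[K]^T$. Call $x\in[K]^T$ a *center* for player $p$ if
$$\mathbb Q(\mathrm{dist}(\omega_p,x)\le R)>1/2 .$$

**Lemma 12 (most players are predictable).** For every $B$, all but at most $32F+8$ players have a center with at most $\rho$ entries in $B$.

We also need the usual centralized bound.

**Lemma 13.** $F\ge D/44$.

### 5.2 Bounding the Regret from Below

**Proof of Theorem 2.** For each player $p$ who has a center, fix one, $x_p$, without reference to $B$. Let $V_p$ be the set of arms that occur more than $3R$ times in $x_p$.

We first show that $|V_p|>D$. Otherwise, choose $B\supseteq V_p$ of size $D$. Every sequence within distance $R$ of $x_p$ then has at most
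$$(3M+1)R\le4KR=\frac{T}{2^{13}K}<N_0$$
entries outside $B$. These sequences have $\mathbb Q_p$-probability greater than $1/2$, contradicting Lemma 11.

Next, any two centers for the same player are within distance $2R$, because their balls of radius $R$ intersect. If $p$ has a center with at most $\rho$ entries in $B$, then $x_p$ has at most $2R+\rho\le3R$ entries in $B$. This implies $V_p\cap B=\emptyset$.

For a uniformly random $B$ of size $D$, the event $V_p\cap B=\emptyset$ has probability at most $(1-D/K)^{D}\le e^{-D^2/K}$. A player with no center is an exception in Lemma 12 for every $B$. So every player is an exception with probability at least $1-e^{-D^2/K}$. Averaging over $B$ gives
$$32F+8\ge M\left(1-e^{-D^2/K}\right)\ge\frac{M}{2K}\min\{K,D^2\}.$$

By Lemma 13, $F\ge1/44$, so the left side is at most $384F$. This proves the theorem when $M\ge K/2$. When $M<K/2$, Lemma 13 gives $F\ge K/88$ directly. ∎

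**Proof of Corollary 3.** For the upper bound, apply Theorem 1 with $\delta=1/(KT)$. Then $L=\mathcal O(\lambda\log T)$, and the failure event contributes at most 1 to the expected regret.

For the lower bound, take $T=(2K)^s$. Choose the integer $s$, depending only on $\alpha$, so large that for all $K\ge2$,
$$T\ge2^{20}K^4\qquad\text{and}\qquad256K^{\alpha+2}T^{-1/2}\log T\le c/2 .$$
On the instance given by Theorem 2, any admissible coefficient $F$ satisfies
$$c\min\{K,D^2\}\le F\log T+K^\alpha\Delta\log T\le F\log T+c/2 .$$
Since $\log T\le s\lambda$, the claim follows. ∎

## 6. Conclusion

We have reduced the leading coefficient of the regret with an unknown collision reward from $M(K-M)K^2$ to $K$, up to logarithms, and shown that this is optimal when $K-M\ge\sqrt K$.

Three questions remain open. For $K-M<\sqrt K$, our bounds place the best coefficient only between $(K-M)^2$ and $K$, up to logarithms. The factor $\lambda^7$ has not been optimized. Finally, the hard instances of Theorem 2 depend on the horizon, so we have not shown that the coordination cost must grow with $\log T$ on a fixed instance.

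## Appendix A. Guide to the Appendix

Appendix B proves Lemmas 4–10, which support the upper bound. Appendix C proves Lemmas 11–13, which support the lower bound.

## Appendix B. Missing Proofs for the Upper Bound

### B.1 Proof of Lemma 4

In an accurate slot, a difference of two interval averages deviates from its mean by less than $\theta/2$.

For a probe, this mean is $\gamma(a)$ if the player is alone in her first interval on $a$, and zero otherwise. This gives (a).

If nobody sends on a listener's arm, the set of players on it is the same in both intervals of every pair. The mean difference is zero, which gives (b).

In case (c), the listener collides in exactly the interval of each pair specified by $x$, and is alone in the other. The means differ by $\gamma(a)\ge\theta$. The averages therefore differ by more than $\theta/2$, in the correct direction. ∎

### B.2 Proof of Lemma 5

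Draw the partitions independently and uniformly, with fixed cell sizes. Fix a set of at least $j/4$ arms. Since $\lfloor K/M\rfloor\ge K/(2M)$, a given cell misses this set with probability at most
$$\left(1-\frac{j}{4K}\right)^{\lfloor K/M\rfloor}\le e^{-j/(8M)}.$$
A random plan thus fails to cover the set with probability at most $Me^{-hj/(8M)}\le1/200$.

Now draw $20000K$ independent plans. By Hoeffding's inequality, more than 1% of them fail with probability at most $\exp(-2\cdot20000K/200^2)=e^{-K}$. There are at most $2^K$ sets and $2^Ke^{-K}<1$, so some table works for all of them. ∎

### B.3 Proof of Lemma 6

The claim for an idle player 1 follows from Lemma 4(b).

Suppose that $(j,\theta)$ is valid. The selected plan covers $G$ with probability at least $0.99$. Condition on such a plan, and consider a stage that begins with $u$ informed players, where $1\le u<M$.

The cells of one partition are disjoint, so probes do not interfere. By Lemma 4(a), every informed player selects an arm of margin at least $\theta$ from one of her cells. Each arm belongs to the cells of at most $h$ players. Hence the set $X$ of selected arms has $|X|\ge u/h$. Condition on $X$.

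Let $Z$ count the uninformed players who listen on an arm of $X$ at least once. It is binomial, and its mean $y$ satisfies
$$y\ge(M-u)\left(1-e^{-|X|hb/K}\right)\ge(M-u)\left(1-e^{-u/M}\right)\ge\frac{u(M-u)}{2M}\ge\frac14 .$$
Let $Y\le Z$ count those who are the only listener on their arm at their first visit to $X$. By Lemma 4(c), they all become informed.

The listeners choose independently, so
$$\mathbb EY\ge y(1-1/K)^{M-2}\ge y/e,\qquad\mathbb EY^2\le\mathbb EZ^2\le y^2+y\le5y^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge1/(20e^2)$. Consequently,
$$\mathbb P\left(Y\ge\frac{u(M-u)}{11M}\right)\ge\frac1{150}.$$
On this event, either everybody becomes informed, or the ratio $u/(M-u)$ is multiplied by at least
$$\frac{1+(M-u)/(11M)}{1-u/(11M)}\ge\frac{12}{11}.$$

This ratio never decreases. It starts at $1/(M-1)$ and is at most $M-1$ while somebody is uninformed. Thus $\mathcal O(\lambda)$ such events inform everybody, and the expected number of stages needed is $\mathcal O(\lambda)$. By Markov's inequality, a fixed number $\mathcal O(\lambda)$ of stages suffices with probability at least $0.99$.

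Finally, no listener hears a wrong index. Outside $X$ she hears nothing. On $X$, either Lemma 4(c) applies, or another listener is present. In the latter case she collides in every interval and hears nothing. ∎

### B.4 Proof of Lemma 7

Consider a step of the ideal execution in which everybody knows a plan covering $G$. For each $v$, different pairs use disjoint cells.

If a probe of $p$ passes, her selected arm has margin at least $\theta$. By Lemma 4(b) and (c), her receiver identifies this arm and hears all $b$ words. If no probe passes, the receiver hears nothing. Since the plan covers $G$, a probe passes for at least one $v$. Every step is therefore correct.

A trial has $\mathcal O(\lambda^2hb)=\mathcal O(\lambda^3K/j)$ slots, as required in Section 4.1. By Lemma 6, a real trial gives every player her correct output with probability at least $0.97$. The program is deterministic, so these outputs are the same in all such trials. By Hoeffding's inequality, more than half of the trials are correct, except with probability at most $\exp(-6\cdot0.47^2L)\le e^{-L}$.

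A slot lasts $\mathcal O(\lambda^2/\theta^2)$ rounds. Hence $\tau=\mathcal O(\lambda^5KL/(j\theta^2))$. ∎

### B.5 Proof of Lemma 8

The probes of a test are independent. We apply Lemma 4(a) at level $2\theta$.

- If $\gamma_j\ge4\theta$, each probe passes with probability at least $j/K-1/(100K)\ge0.99j/K$.
- If the pair is invalid, each passes with probability at most $j/(4K)+1/(100K)\le0.26j/K$.

Chernoff's inequality bounds the failure probability by $e^{-\Omega(Nj/K)}$. This is at most $e^{-L}$ for large $C_1$.

Suppose the test did not fail. If player 1 approved, the pair is valid, and each real gossip trial informs everybody with probability at least $0.97$. If she did not approve, each trial informs nobody with probability at least $0.99$. The majority bound in B.4 shows that the announcement fails with probability at most $e^{-L}$. In the absence of failures, any adoption is therefore simultaneous and valid.

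Let $H$ be the maximum of $j\gamma_j^2$ over powers of two $j\le M$. There are at most $\lambda$ such powers, and the indices $j\le i<2j$ contribute at most $j\gamma_j^2$ to $S_2$. Hence
$$\max\{S_2/\lambda,\gamma_1^2\}\le H\le M .$$
If $16q\le H$, a maximizing $j$ satisfies $j\ge q$ and $\gamma_j\ge4\sqrt{q/j}$. Calibration then ends no later than that epoch, which completes (a).

Any epoch $q$ after the first is entered only if epoch $2q$ did not end calibration. This forces $32q>H$. The first epoch also satisfies this inequality, because $H\le M$. This proves (b).

A test lasts $\mathcal O(\lambda^2KL/q)$ rounds and an announcement lasts $\mathcal O(\lambda^4KL/q)$ rounds. An epoch has at most $\lambda$ of each. Summing the geometric series over epochs proves (c). ∎

### B.6 Proof of Lemma 9

Initially, any two means differ by at most $\gamma_1$, so the claim follows from (3).

Assume the claim at the start of phase $\ell$, with $m,d\ge1$. Then $\mathcal U\cap\mathrm{Opt}$ has exactly $m$ elements. The $(m+1)$-th largest mean in $\mathcal U$ is therefore
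$$\beta=\max_{a\in\mathcal U\setminus\mathrm{Opt}}\mu_a .$$
Successful estimates give $|\varepsilon_\ell z_a-\mu_a|\le\varepsilon_\ell$ for all $a\in\mathcal U$. The same bound holds for corresponding order statistics. A newly accepted arm thus satisfies
$$\mu_a\ge\varepsilon_\ell z_{(m+1)}+2\varepsilon_\ell\ge\beta+\varepsilon_\ell,$$
and so belongs to $\mathrm{Opt}$. Symmetrically, a rejected arm has mean strictly below the $m$-th largest mean in $\mathcal U$, and so lies outside $\mathrm{Opt}$.

An arm that remains undecided has
$$z_{(m)}-2\le z_a\le z_{(m+1)}+2\le z_{(m)}+2 .$$
The means of two such arms differ by at most $6\varepsilon_\ell=12\varepsilon_{\ell+1}$. ∎

### B.7 Proof of Lemma 10

We use two classical facts (Batcher, 1968; Knuth, 1998, Section 5.3.4). First, there is a sorting network on $M$ wires with $\mathcal O(\log^2M)$ layers of disjoint comparators. Second, a sorting network also sorts equal-sized blocks of items, if each comparator merges its two blocks and splits them into a lower and an upper half.

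Suppose each player holds the same number $\mathcal O(b)$ of one-word records. A layer then takes $\mathcal O(1)$ steps, in which paired players exchange their blocks. Sorting all records takes $\mathcal O(\lambda^2)$ steps. Afterwards, every player knows the positions of her records.

Using a fixed binary tree on the players, they can also broadcast a word held by any one of them, or announce a sum of counts, in $\mathcal O(\lambda)$ steps.

**Records.** Create one record for each arm of $\mathcal A\cup\mathcal U$, containing its name and status. A team's $v$-th accepted arm is recorded by its $v$-th member. An undecided arm is recorded by the player who sampled it, together with $z_a\bmod32$.

By the invariant and the success of the estimates, any two values $z_a$ differ by at most 14. Their residues modulo 32 therefore determine their difference. This is all that sorting and rule (4) require. Each player holds at most $4b+1$ records, and pads them with blanks to $5b$.

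**The program.**

1. Sort the records. Accepted arms come first, then undecided arms by decreasing $z_a$, then blanks. Break ties by arm name.

2. Broadcast the residues at positions $M$ and $M+1$, which are those of $z_{(m)}$ and $z_{(m+1)}$. Each holder applies (4). The newly accepted arms form a prefix of the undecided segment, and the rejected arms form a suffix. The current order, with rejected arms and blanks removed from its end, is thus the new list.

3. Count the accepted and undecided arms, and announce the counts. Everybody now knows which list positions each player needs, either for the next phase or for final play. A player needs at most $4b+2$ positions, and each position is needed by at most two players.

4. Each holder makes the required copies and labels them with their destinations. Add dummy records so that every player holds exactly $10b$ records and is the destination of exactly $10b$. All the relevant counts are common knowledge, so the dummies can be assigned by a fixed rule. Sorting by destination delivers every copy.

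This uses two sorts and a constant number of tree operations. It takes $\mathcal O(\lambda^2)$ steps, whose pairs do not depend on the inputs. ∎

## Appendix C. Missing Proofs for the Lower Bound

We write $\mathrm{kl}$ for the relative entropy between Bernoulli laws, and use
$$x\log\frac1y-\log2\ \le\ \mathrm{kl}(x,y)\ \le\ \frac{(x-y)^2}{y(1-y)}.$$

### C.1 Proof of Lemma 11

Let $E$ be the event that player $p$ makes fewer than $N_0$ pulls outside $B$. Under $\mathbb P_B^+$, it forces regret at least $\eta T/2$. Hence
$$\mathbb P_B^+(E)\le\frac{2F}{\eta^2T}\le\frac18 .$$

Consider only the history of player $p$, including her private coins. Stop it after her $N_0$-th pull outside $B$, or at round $T$ if that comes first. This stopped history determines $E$.

Under $\mathbb P_B^+$, a pull in $B$ gives her a fair coin whether or not she collides. A pull outside $B$ gives a Bernoulli reward whose conditional mean, given her own history, lies in $[1/2,1/2+\eta]$.

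By the chain rule, the relative entropy of the stopped history under $\mathbb P_B^+$ with respect to $\mathbb Q$ is at most $4\eta^2N_0\le1/32$. Pinsker's inequality gives $\mathbb Q(E)\le1/8+1/8$. ∎

### C.2 Proof of Lemma 12

Call a round *perfect* if the players occupy exactly the $M$ arms outside $B$. Let $\mathcal W$ be the set of profiles $\omega=(\omega_1,\dots,\omega_M)$ with at most $\rho$ imperfect rounds.

**Step 1: $\mathcal W$ is not too unlikely under $\mathbb Q$.** Under $\mathbb P_B^-$, the expected number of pulls that collide or lie in $B$ is at most $F/\epsilon^2\le\rho/2$. Every imperfect round contains such a pull, so $\mathbb P_B^-(\mathcal W)\ge1/2$.

Only these pulls have different reward laws under $\mathbb P_B^-$ and $\mathbb Q$. The chain rule for the joint history gives
$$\mathrm{KL}(\mathbb P_B^-\,\|\,\mathbb Q)\le\frac{F}{\epsilon^2}\,\mathrm{kl}\left(\tfrac12-\epsilon,\tfrac12\right)\le4F .$$
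By data processing, $\frac12\log(1/\mathbb Q(\mathcal W))-\log2\le4F$. Therefore
$$\log\frac1{\mathbb Q(\mathcal W)}\le8F+2.\tag{7}$$

**Step 2: reveal the players in random order.** Let $\nu$ be the law of $\omega$ under $\mathbb Q$ conditioned on $\mathcal W$. Then
$$\log\frac1{\mathbb Q(\mathcal W)}=\mathrm{KL}\left(\nu\,\|\,\mathbb Q_1\otimes\dots\otimes\mathbb Q_M\right).$$

Fix an ordering of the players. Let $\mathcal C_p$ be the set of sequences $x\in[K]^T$ such that

- $x$ has at most $\rho$ entries in $B$, and
- for each player $p'$ before $p$, the sequences $x$ and $\omega_{p'}$ agree in at most $\rho$ rounds.

The set $\mathcal C_p$ depends only on the sequences of the earlier players. Under $\nu$, the conditional law of $\omega_p$ given those sequences is supported on $\mathcal C_p$. Its relative entropy with respect to $\mathbb Q_p$ is therefore at least $\log(1/\mathbb Q_p(\mathcal C_p))\ge1-\mathbb Q_p(\mathcal C_p)$. The chain rule yields
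$$\log\frac1{\mathbb Q(\mathcal W)}\ge\mathbb E_\nu\sum_{p}\mathbb Q_p\{x:x\notin\mathcal C_p\}.\tag{8}$$

Now fix $\omega\in\mathcal W$, a player $p$, and a sequence $x$ with $\mathrm{dist}(x,\omega_p)>R=K\rho$. The two sequences differ in more than $(K-1)\rho\ge M\rho$ rounds that are perfect for $\omega$. In each of these rounds, $x$ either lies in $B$ or agrees with one of the $M-1$ other players. One of these $M$ alternatives occurs more than $\rho$ times.

If that alternative is $B$, then $x\notin\mathcal C_p$ for every ordering. If it is a player $p'$, then $x\notin\mathcal C_p$ whenever $p'$ precedes $p$. For a uniformly random ordering, $x\notin\mathcal C_p$ thus holds with probability at least $1/2$. Averaging (8) over orderings and using (7), we get
$$\mathbb E_\nu\sum_p\mathbb Q_p\{x:\mathrm{dist}(x,\omega_p)>R\}\le16F+4 .$$

**Step 3: extract the centers.** Some profile $\pi\in\mathcal W$ makes the sum at most $16F+4$. At most $32F+8$ of its terms are $1/2$ or larger. For every other player $p$, the sequence $\pi_p$ is a center. It has at most $\rho$ entries in $B$, because $\pi\in\mathcal W$. ∎

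### C.3 Proof of Lemma 13

Consider the Bernoulli instance with $M-1$ arms of mean $1/2+\epsilon$, one arm of mean $1/2$, and $D$ bad arms of mean $1/2-\epsilon$. Let the collision mean be $1/2-\epsilon$. The gap is $\epsilon$.

Let $N_a$ count the collision-free pulls of arm $a$. The regret is at least $\epsilon$ times the sum of $N_a$ over the bad arms. So some bad arm $a$ has $\mathbb EN_a\le F/(D\epsilon^2)$.

Form a second instance by raising the mean of $a$ to $1/2+\epsilon$. Its gap is also $\epsilon$, and its regret is at least $\epsilon(T-N_a)$.

Since $2F/(\epsilon^2T)\le1/4$, Markov's inequality shows that $\{N_a\ge T/2\}$ has probability at most $1/4$ in the first instance and at least $3/4$ in the second. By Pinsker's inequality, the relative entropy of the first law with respect to the second is at least $1/2$. By the chain rule it equals
$$\mathbb EN_a\cdot\mathrm{kl}\left(\tfrac12-\epsilon,\tfrac12+\epsilon\right)\le\frac{F}{D\epsilon^2}\cdot22\epsilon^2,$$
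where we used $\epsilon\le1/4$. Hence $F\ge D/44$. ∎
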